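# Two-Dimensional Guillotine Bin Packing: An Asymptotic FPTAS and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-dimensional guillotine bin packing, rectangles must be cut without rotation from as few unit squares as possible, using only axis-parallel edge-to-edge cuts. Bansal, Lodi and Sviridenko gave an asymptotic approximation scheme for this problem. Their bounds on the number of cutting stages and on the exponent of the running time are towers of exponentials in $1/\varepsilon$.

We give a deterministic algorithm that uses at most $(1+\varepsilon)OPT+(1/\varepsilon)^{O(1/\varepsilon)}$ bins, where $OPT$ is the guillotine optimum. It cuts each bin in $O(1/\varepsilon)$ stages, and its running time is bounded by a fixed polynomial in the input length. It yields a polynomial-time algorithm with additive error $O(OPT\log\log OPT/\log OPT)$. Unless P = NP, this error is optimal up to a factor $O(\log\log OPT)$. The number of stages is optimal up to a constant factor: the asymptotic worst-case ratio between $k$-stage and unrestricted guillotine packings is $1+\Theta(1/k)$ for $k\ge2$.

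## 1. Introduction

An instance of *two-dimensional bin packing* (2BP) consists of $n$ rectangles, called *items*, with rational sides in $(0,1]$. They are to be placed without overlap in as few unit squares (*bins*) as possible. Items stay parallel to the sides of the bin and may not be rotated.

A saw that runs across the whole sheet cannot produce every such placement. In *guillotine* 2BP, the items of each bin must be separable by repeatedly cutting a piece from edge to edge, parallel to its sides. Following Gilmore and Gomory [8], the cuts are grouped into *stages*. In one stage every current piece is divided by parallel cuts, and the direction alternates between stages. As in [3], each bin may start with either direction, and trimming waste from an item does not count as a stage. We write $OPT$ for the optimum number of bins in a guillotine packing, and $OPT_k$ for the optimum with at most $k$ stages.

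An *asymptotic approximation scheme* receives an accuracy $\varepsilon$ and uses at most $(1+\varepsilon)OPT+f(\varepsilon)$ bins. It is an APTAS if it runs in polynomial time for each fixed $\varepsilon$. It is an AFPTAS if its running time is also polynomial in $1/\varepsilon$. We show that guillotine 2BP has an AFPTAS, and we study how large $f$ and the number of stages have to be.

### 1.1. Previous Work

For one-dimensional bin packing, the APTAS of Fernandez de la Vega and Lueker [6] was followed by an AFPTAS and additive error $O(\log^2 OPT)$ [11], and later by additive error $O(\log OPT)$ [9]. Recent preprints show that constant additive error [15], and even error $o(\log^* OPT)$ [5], is NP-hard to achieve. These lower bounds carry over to guillotine 2BP.

Without the guillotine constraint, 2BP has no APTAS unless P = NP [1]. Bansal and Khan [2] achieve asymptotic ratio 1.406, and Khan and Sharma [14] give an APTAS when every item has one sufficiently short side. Strip packing has an AFPTAS [12], and there a fixed number of stages is asymptotically optimal [12, 18].

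Two papers are closest to ours. Caprara, Lodi and Monaci [4] gave an AFPTAS for 2-stage 2BP. Bansal, Lodi and Sviridenko [3] gave an APTAS for guillotine 2BP. They first bound the number of stages by a function of $\varepsilon$, and then enumerate rounded cutting trees. Their bound on the number of stages is a tower of exponentials of height $\Theta(1/\varepsilon)$, and the exponent of $n$ in their running time is larger still. We know of no published improvement of these bounds.

For the guillotine *knapsack* problem, Khan, Maiti, Sharma and Wiese [13] gave a pseudo-polynomial approximation scheme. They also showed that in that problem no constant number of stages achieves a ratio below 2.

### 1.2. Our Results

All algorithms in this paper are deterministic, and $L$ denotes the length of the input.

**Theorem 1.** *Given an instance and $\varepsilon\in(0,1/2]$, one can find an $O(1/\varepsilon)$-stage packing with at most*
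$$(1+\varepsilon)OPT+(1/\varepsilon)^{O(1/\varepsilon)}$$
*bins in time $L^{O(1)}$, where the polynomial does not depend on $\varepsilon$. One can also find, in polynomial time, a guillotine packing with*
$$OPT+O\!\left(\frac{OPT\,\log\log OPT}{\log OPT}\right)$$
*bins, as $OPT\to\infty$.*

In contrast to one dimension, the exponential additive term cannot be avoided.

**Theorem 2.** *There is a constant $c_0>0$ such that, given an instance and an integer $N$, it is NP-hard to distinguish $OPT=N$ from $OPT\ge N+c_0N/\log N$. Hence, unless P = NP, no polynomial-time algorithm has additive error $o(OPT/\log OPT)$, and no AFPTAS has additive term $2^{o(1/\varepsilon)}$.*

We also determine the correct order of the number of stages in the structural theorem of [3].

**Theorem 3.** *Let $k\ge2$. Every instance satisfies $OPT_k\le(1+O(1/k))OPT+k^{O(k)}$. There are instances with arbitrarily large $OPT$ for which $OPT_k\ge\left(1+\frac1{2k+8}\right)OPT$.*

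Along the way we obtain, for every fixed $k$, an AFPTAS for $k$-stage 2BP with additive term polynomial in $1/\varepsilon$ (Theorem 5).

### 1.3. Overview of Techniques

We prove the structural theorem in the dual of the configuration linear program. There items have prices and may be copied freely. A deep cutting tree contains many narrow side pieces. We delete most of them and duplicate the others, using a measure-preserving rule under which each piece appears once in expectation. After $O(1/\varepsilon)$ stages, only single items and small regions remain. If the small regions cover at most three quarters of the area, we recurse into them with a coarser accuracy. Otherwise a packing by copies of just two items is nearly as valuable.

The algorithm solves the linear program and then rounds it. This removes the enumeration in [3]. To find a pattern of large price, we combine price scaling [10] with bottom-up lists of shapes in the manner of Stockmeyer [19]. To round, we apply linear grouping [6] to the regions of one stage after another. That idea comes from [3, 4]. We apply it to an explicit fractional solution, with no gap assumed between large and small sizes.

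The lower bounds use staircases of thin items. Staircases that force many stages appear in [3, 13], geometrically growing thicknesses appear in [7], and the encoding of three-dimensional matching by tiny perturbations is familiar from [1]. Our staircase has $2m$ items and can be arranged in exponentially many ways, which leave pairwise incomparable holes. The only way to obtain a larger hole is to omit an entire item.

## 2. Preliminaries

### 2.1. Definitions

Item $i$ has width $w_i$ and height $h_i$.

**Definition 1.** A *pattern* is a finite rooted tree whose leaves are labelled by items and whose inner nodes are *rows* or *stacks*. An item may label many leaves. A leaf has the width and height of its item. The width of a row is the sum of the widths of its children, and its height is the maximum of their heights. For a stack the two dimensions are exchanged. A pattern $P$ *fits* a $W\times H$ box if $w(P)\le W$ and $h(P)\le H$.

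We identify a node with the pattern below it. We allow the empty pattern, and omit it when it occurs as a child. A row that is the child of a row can be merged into its parent, and likewise for stacks. Thus a set of items can be cut from a box in $k$ stages exactly when it is the set of leaves of a pattern of depth at most $k$ that fits the box.

**Definition 2.** A pattern $P$ is *assembled in $d$ stages* from the *pieces* $P_1,\dots,P_r$ if it arises from a tree of rows and stacks of depth at most $d$ by substituting the patterns $P_i$ for the leaves.

In that case $\sum_i w(P_i)h(P_i)\le w(P)h(P)$.

The *grid* of a $w\times h$ item in an $x\times y$ box is the array of $\lfloor x/w\rfloor\times\lfloor y/h\rfloor$ copies of the item. It has depth at most 2. The next lemma follows from $\lfloor z\rfloor>z-1$ and from $\lfloor z\rfloor\ge z/2$ for $z\ge1$.

**Lemma 1.** *The grid leaves area at most $xh+yw$ uncovered. If the item fits the box, the grid covers area at least $xy/4$.*

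### 2.2. Prices and the Linear Program

Let $\mathcal P_k$ be the set of patterns of depth at most $k$ that fit a bin. Let $a_{iP}$ be the number of leaves of $P$ labelled $i$. The configuration linear program is
$$LP_k=\min\Big\{\sum_{P\in\mathcal P_k}x_P:\ \sum_{P\in\mathcal P_k}a_{iP}x_P\ge1\text{ for all }i,\ x\ge0\Big\}.$$
Clearly $LP_k\le OPT_k\le n$.

Given *prices* $p_i\ge0$, put $p(P)=\sum_i a_{iP}p_i$ and $K_k(p)=\max_{P\in\mathcal P_k}p(P)$. The *density* of item $i$ is $p_i/(w_ih_i)$. By duality,
$$\sum_i p_i\le K_k(p)\cdot LP_k,\tag{1}$$
and equality holds for some $p$ with $K_k(p)=1$.

## 3. Structural Theorem

Let $C=3300$. We have not optimized this constant.

**Theorem 4.** *For every $k\ge2$ we have $LP_k\le(1+4C/k)\,OPT$.*

In Sections 3.1 and 3.2 we fix prices for which every density is at most 1. Then $p(P)\le w(P)h(P)$ for every pattern $P$.

### 3.1. Reaching Narrow Pieces

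**Lemma 2.** *Let $P$ fit a $W\times H$ box, and let $b\ge1$ be an integer. There is a pattern $P'$ that fits the same box, satisfies $p(P')\ge p(P)-2WH/b$, and is assembled in $7b$ stages from pieces each of which is an item or has width at most $W/b$.*

**Proof.** We may assume that every inner node of $P$ has exactly two children.

*Classification of nodes.* Call a node *narrow* if its width is at most $W/b$. Descend from the root, stopping at leaves and at narrow nodes. The nodes where we stop are *terminal*, and copies of them will be the pieces. Every node above them has one of three types:

- a stack;
- a *fork*, which is a row with no narrow child;
- a *peel*, which is a row with a narrow child. We call one narrow child its *wall* and the other child its *rest*.

We give each of these nodes, and each terminal node other than a wall, a *scale* $s_v>0$. The root has scale $W/b$. The children of a stack and the rest of a peel inherit the scale of their parent. The children $v_1,v_2$ of a fork $v$ get $s_{v_i}=\lambda_is_v$, where $\lambda_i=w(v_i)/w(v)$.

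For a peel $v$ whose wall has width $a$, put $x_v=a/s_v$. The ratio $w(v)/s_v$ is at most $b$ at the root and never increases downwards. It drops by $x_v$ from a peel $v$ to its rest. Hence, on every downward path,
$$\sum_{\text{peels }v}x_v\le b.\tag{2}$$

*Rebuilding with a reserve of width.* For $r\in[0,s_v)$ define a pattern $Q(v,r)$ as follows.

- If $v$ is terminal, then $Q(v,r)=v$.
- If $v$ is a stack with children $v_1,v_2$, take the stack of $Q(v_1,r)$ and $Q(v_2,r)$.
- If $v$ is a fork, take the row of $Q(v_1,\lambda_1r)$ and $Q(v_2,\lambda_2r)$.
- Let $v$ be a peel with wall $u$ of width $a$ and rest $v'$. If $r+a<s_v$, take $Q(v',r+a)$. Otherwise take the row formed by $\lfloor r/a\rfloor+1$ copies of $u$ and by $Q(v',r\bmod a)$.

At a peel, let $\nu\ge0$ be the number of copies of the wall, and let $r'$ be the reserve passed to the rest. In both cases $r'\in[0,s_v)$ and
$$r'=r+a-\nu a.\tag{3}$$
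By induction, $Q(v,r)$ has width at most $w(v)+r$ and height at most $h(v)$.

The map $r\mapsto r'$ cyclically permutes the points of $[0,s_v)$ in each residue class modulo $a$. It is therefore a bijection of $[0,s_v)$, and it consists of finitely many translations of intervals. So if $r$ is uniformly distributed, then $r'$ is too, and (3) gives $\mathbb E[\nu]=1$. Uniform reserves also stay uniform at stacks and forks. By induction and linearity of expectation, $\mathbb E[p(Q(v,r))]=p(v)$. For each $v$ we can thus fix $r_v\in[0,s_v)$ with $p(Q(v,r_v))\ge p(v)$.

*Paying for the reserve.* For $r\in[0,2s_v)$ define a second pattern $Q^*(v,r)$. If $r\ge s_v$, let $Q^*(v,r)=Q(v,r_v)$. If $r<s_v$, use the first three rules above with $Q^*$ in place of $Q$, and treat a peel as follows:

- if $a\ge s_v$, take the row of $u$ and $Q^*(v',r)$;
- if $a<s_v$, discard $u$ and take $Q^*(v',r+a)$.

Again the width is at most $w(v)+r$ and the height is at most $h(v)$. We claim that
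$$p(Q^*(v,r))\ge p(v)-(2s_v-r)\,h(v).\tag{4}$$
This is clear if $r\ge s_v$ or if $v$ is terminal. Otherwise we use induction. At a stack the heights of the children add up to $h(v)$. At a fork the factors $2s_{v_i}-\lambda_ir$ add up to $2s_v-r$. A retained wall causes no loss. A discarded wall has price at most $a\,h(v)$, and the rest then loses at most $(2s_v-r-a)h(v)$. This proves (4).

Take $P'=Q^*(\text{root},0)$. It fits the box and has the required price.

*Counting the stages.* Consider a path from the root of $P'$ to a piece. It corresponds to a downward path in $P$. Its rows come from forks and from *active* peels, meaning those where at least one copy of the wall was placed. There are at most $b-1$ forks on the path, because each reduces the width by more than $W/b$.

Let $v_1,v_2$ be successive active peels on the path. We claim that the numbers $x_v$ of the peels from $v_1$ to $v_2$, inclusive, sum to at least 1. If the wall of $v_1$ was retained by the rule for $Q^*$, then already $x_{v_1}\ge1$. Otherwise the rules for $Q$ apply from $v_1$ on. The relative reserve $r/s_v$ is then less than $x_{v_1}$ just below $v_1$. It is unchanged at stacks and forks, and it grows by $x_v$ at an inactive peel $v$. At $v_2$ it is at least $1-x_{v_2}$. The claim follows.

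Each peel lies in at most two such segments, so by (2) there are at most $2b+1$ active peels. The path therefore has at most $3b$ rows. After merging consecutive stacks, its length is at most $6b+1\le7b$. ∎

### 3.2. Handling Small Pieces

**Lemma 3.** *Let $P$ fit a $W\times H$ box, and let $\delta>0$. Some pattern of depth at most $C/\delta$ fits the same box and has price at least $p(P)-\delta WH$.*

**Proof.** For $\delta\ge1$ take the empty pattern. For $\delta<1$ we may assume that the lemma holds for $7\delta/6$, by induction on the least $i$ with $(7/6)^i\delta\ge1$.

Let $b=\lceil32/\delta\rceil\le33/\delta$, and apply Lemma 2. Then apply it with the axes exchanged to each piece $X$ of width at most $W/b$, in the box $w(X)\times h(X)$. We obtain a pattern $P'$ that is assembled in $14b$ stages and satisfies
$$p(P')\ge p(P)-4WH/b\ge p(P)-\delta WH/8.$$
Each piece of $P'$ is an item or is *small*, meaning that it fits a $(W/b)\times(H/b)$ box. Let $A$ be the sum of $w(X)h(X)$ over the small pieces $X$.

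*Case 1: $A\le\frac34WH$.* Replace each small piece $X$ using the lemma for $7\delta/6$ in the box $w(X)\times h(X)$. The total loss is at most
$$\left(\frac\delta8+\frac34\cdot\frac{7\delta}6\right)WH=\delta WH.$$
The depth is at most $462/\delta+6C/(7\delta)\le C/\delta$.

*Case 2: $A>\frac34WH$.* Let $i_1$ be a densest item of $P'$, and let $i_2$ be a densest item among those in small pieces. Their densities satisfy $\rho_2\le\rho_1\le1$, so
$$p(P')\le\rho_1(WH-A)+\rho_2A\le\tfrac14(\rho_1+3\rho_2)WH.$$

Put the grid of $i_1$ in a corner of the box. It occupies an $x\times y$ rectangle with $xy\ge WH/4$. Fill the remaining $x\times(H-y)$ and $(W-x)\times H$ rectangles with grids of $i_2$. By Lemma 1, area at most $4WH/b$ stays uncovered. This pattern has depth at most 4, and its price is at least
$$\rho_1xy+\rho_2(WH-xy)-4WH/b\ \ge\ p(P')-\delta WH/8.\qquad∎$$

### 3.3. Proof of Theorem 4

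Choose prices with $K_k(p)=1$ and $\sum_ip_i=LP_k$. Since $k\ge2$, the grid of each item in a bin belongs to $\mathcal P_k$. By Lemma 1, all densities are at most 4.

Let $P$ be the pattern of a bin in an optimal guillotine packing. Lemma 3, with prices $p/4$ and $\delta=C/k$, gives $p(P)\le K_k(p)+4C/k=1+4C/k$. Summing over the bins proves the theorem. ∎

## 4. Algorithm for a Given Number of Stages

**Theorem 5.** *Let $k\ge1$ and $1/\varepsilon\ge8$ be integers. In time $(k/\varepsilon)^{O(k)}L^{O(1)}$ one can find a $k$-stage packing with at most*
$$(1+O(\varepsilon))LP_k+(6k^2/\varepsilon^2)^k+2$$
*bins. The hidden constants are absolute.*

All items of height at most $1/n$ fit in one stack, and all other items of width at most $1/n$ fit in one row. We spend two bins on these items and remove them, which does not increase $LP_k$. We keep writing $n$ for the original number of items. Every pattern that fits a bin now has at most $n^2$ leaves. Put $\eta=\varepsilon/k$.

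We first approximate $K_k(p)$. We use this to solve the linear program, and then round the solution.

### 4.1. Finding a Pattern of Large Price

**Lemma 4.** *Given positive rational prices, one can find $P\in\mathcal P_k$ with $p(P)\ge(1-2\varepsilon)K_k(p)$. The time is $(k/\varepsilon)^{O(k)}$ times a fixed polynomial in $L$ and the length of the prices.*

**Proof.** Let $p_{\max}$ be the largest price. Put $\bar p_i=\lfloor n^2p_i/(\varepsilon p_{\max})\rfloor$, and ignore items with $\bar p_i=0$. In the original units, this rounding costs a pattern of $\mathcal P_k$ at most $\varepsilon p_{\max}\le\varepsilon K_k(p)$. Every nonempty pattern that fits a bin now has an integer price between 1 and $Z=n^4/\varepsilon$. Call the powers of $1+\eta$ in $[1,Z]$ *targets*.

We build lists $\mathcal L_j\subseteq\mathcal P_j$. The list $\mathcal L_0$ consists of the items. The list $\mathcal L_j$ contains $\mathcal L_{j-1}$ and the following patterns. For every target $z$ and every width $x$ of a member of $\mathcal L_{j-1}$, find a stack of minimum height such that

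- its children are members of $\mathcal L_{j-1}$ of width at most $x$, with repetition allowed, and
- its price is at least $z$.

Add this stack if it fits a bin. Add rows symmetrically. The minimum height is $g(\lceil z\rceil)$, where $g(y)=0$ for $y\le0$, and otherwise $g(y)=\min_X\{h(X)+g(y-\bar p(X))\}$ over the permitted children $X$.

We claim that for every nonempty $P\in\mathcal P_j$, some $X\in\mathcal L_j$ satisfies
$$w(X)\le w(P),\qquad h(X)\le h(P),\qquad \bar p(X)\ge(1+\eta)^{-j}\,\bar p(P).$$
This is clear for a single item. Let $P$ be a stack; rows are symmetric. Replace its children by members of $\mathcal L_{j-1}$ using induction, and call the result $Y$. Then $x=w(Y)$ is the width of a member of $\mathcal L_{j-1}$. Let $z$ be the largest target not exceeding $\bar p(Y)$. The stack found for $(x,z)$ proves the claim.

Since $(1+\eta)^{-k}\ge1-\varepsilon$, the best member of $\mathcal L_k$ has the required price.

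There are $t=O(\eta^{-1}\ln Z)$ targets, and $|\mathcal L_j|\le(1+2t)|\mathcal L_{j-1}|$. The exponential series gives $(\ln Z)^k\le k!\,Z$. Hence $|\mathcal L_k|\le nZ\,(k/\varepsilon)^{O(k)}$. The work is polynomial in $|\mathcal L_k|$, $Z$, $k$ and the input length. ∎

### 4.2. Solving the Linear Program

We use the multiplicative weights method [17], and include the short analysis.

**Lemma 5.** *In time $(k/\varepsilon)^{O(k)}L^{O(1)}$ one can find a list of $M=n^4/\varepsilon^2$ patterns from $\mathcal P_k$ and an integer $c\ge1$ such that every item labels at least $c$ leaves in the list, and $M/c\le LP_k/(1-5\varepsilon)$.*

**Proof.** Let $\beta=\varepsilon/n^2$, and let $c_i$ count the leaves labelled $i$ in the patterns chosen so far. In each of $M$ rounds, choose a pattern $P$ by Lemma 4 with prices $p_i=(1-\beta)^{c_i}$. These prices have length polynomial in $n$ and $1/\varepsilon$.

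For $0\le a\le n^2$ we have $(1-\beta)^a\le1-(1-\varepsilon)\beta a$. So a round reduces $\Phi=\sum_ip_i$ by at least $(1-\varepsilon)\beta\,p(P)$. By (1), this is at least $(1-3\varepsilon)\beta\Phi/LP_k$.

At the end let $c=\min_ic_i$. Since $\varepsilon\beta M=n^2\ge LP_k\ln n$, we get
$$e^{-\beta c/(1-\varepsilon)}\le(1-\beta)^c\le n\,e^{-(1-3\varepsilon)\beta M/LP_k}\le e^{-(1-4\varepsilon)\beta M/LP_k}.$$
Therefore $c\ge(1-5\varepsilon)M/LP_k>0$. ∎

### 4.3. Rounding Stage by Stage

The next lemma cuts bins into empty rectangles, called *slots*. Items are assigned to the slots afterwards.

**Lemma 6.** *Let $c\ge1$ be an integer. Suppose we are given a list of $M$ patterns of depth at most $j$, all fitting a box $B$ that is no larger than a bin. One can cut at most*
$$(1+4\eta)^jM/c+(6/\eta^2)^j$$
*copies of $B$ into slots, in at most $j$ stages each, and assign every leaf to a slot that it fits, with at most $c$ leaves per slot. The time is polynomial in $L$, $j$, $1/\eta$ and the size of the list.*

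**Proof.** We use induction on $j$. For $j=0$, take $\lceil M/c\rceil$ copies of $B$, each forming a single slot.

Let $j\ge1$, and put $E=1/\eta^2$, $\lambda=(1+4\eta)^{j-1}$ and $A=(6E)^{j-1}$. Note that $1\le\lambda\le A$. Regard a single item as a stack with one child. We treat the stacks and the rows of the list separately. By symmetry, it suffices to handle a list of $M$ stacks with at most
$$(1+4\eta)\lambda M/c+3EA\tag{5}$$
copies of $B$. Scale $B$ to height 1.

*Grouping.* Call the children of the $M$ roots *shelves*. A shelf is *tall* if its height exceeds $\eta$, and *short* otherwise. There are at most $M/\eta$ tall shelves. Sort them by nonincreasing height and divide them into consecutive groups $G_1,\dots,G_r$ of size $\lceil\eta M\rceil$, where the last group may be smaller. Then $r\le E$. Group the short shelves according to the interval $(\eta(1+\eta)^{-i-1},\eta(1+\eta)^{-i}]$, $i\ge0$, that contains their height.

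Let $t_G$ be the largest height in a nonempty group $G$. For $g\ge2$, the product $|G_g|t_{G_g}$ is at most the total height of the shelves in $G_{g-1}$. In a short group, $t_G$ is at most $1+\eta$ times the height of each member. All shelves together have height at most $M$. Hence
$$\sum_G|G|\,t_G\le(1+2\eta)M+1,\qquad\sum_Gt_G\le E+2.\tag{6}$$

Apply the induction hypothesis to each group $G$, using a box of height $t_G$ that is as wide as $B$. This gives at most $\lambda|G|/c+A$ boxes, which we call *strips*. It remains to stack the strips in copies of $B$.

*Tall strips.* In each of the $M$ stacks, keep only the shelves from $G_1,\dots,G_{r-1}$, and replace each shelf from $G_g$ by an empty place of height $t_{G_{g+1}}$. Each resulting configuration fits $B$. If every configuration gets weight $\lambda/c$, they fractionally provide at least $\lambda|G_g|/c$ places for each $g\ge2$.

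Minimize the total weight subject to these fewer than $E$ covering constraints, and round up a basic optimal solution. This uses at most $\lambda M/c+E$ copies of $B$. It leaves at most $A$ strips of each group $G_g$, $g\ge2$, without a place. Give a copy of $B$ to each of those strips and to each strip of $G_1$. The total is at most
$$(1+\eta)\lambda M/c+E+\lambda+EA,$$
which is within (5).

*Short strips.* Add these by First Fit. If no new copy of $B$ is opened, we are done. Otherwise all copies but one are filled to height at least $1-\eta$. By (6), the total height of all strips is at most $(1+2\eta)\lambda M/c+A(E+3)$. So the number of copies is at most
$$\frac{(1+2\eta)\lambda M/c+A(E+3)}{1-\eta}+1.$$
Since $\eta\le1/4$, this is again within (5).

We discard boxes to which no leaf is assigned, so a call returns no more boxes than it has leaves. Calls at the same level of the recursion work on disjoint sets of leaves. The running time is therefore polynomial. ∎

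### 4.4. The Algorithm

**Proof of Theorem 5.** Compute the list of Lemma 5, and apply Lemma 6 with $j=k$ and $B$ a bin. Join an item to a slot if one of its leaves is assigned there. Every item has at least $c$ leaves, and every slot receives at most $c$. By Hall's theorem there is a matching that covers all items. Compute one and place each item in its slot. Including the two initial bins, we use at most
$$\frac{e^{4\varepsilon}}{1-5\varepsilon}\,LP_k+(6k^2/\varepsilon^2)^k+2$$
bins. ∎

Since $LP_k\le OPT_k$, this is an AFPTAS for $k$-stage 2BP whenever $k$ is fixed.

**Proof of Theorem 1.** Let $k\ge8$. If $n\le k^k$, put each item in its own bin. Otherwise apply Theorem 5 with accuracy $1/k$. Its running time $k^{O(k)}L^{O(1)}$ is then $L^{O(1)}$. By Theorem 4, in either case we obtain a $k$-stage packing with at most
$$(1+O(1/k))\,OPT+k^{5k}+2\tag{7}$$
bins. A suitable $k=\Theta(1/\varepsilon)$ gives the first claim.

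For the second claim, run this algorithm for $k=8,\dots,n+8$ and keep the best packing. When $OPT$ is large, one of the values tried is $k=\lfloor\ln OPT/(10\ln\ln OPT)\rfloor$. For this value $k^{5k}\le\sqrt{OPT}$, and (7) gives the stated bound. ∎

Theorem 4, together with Theorem 5 at accuracy $1/(8k)$, also proves the upper bound in Theorem 3.

## 5. Lower Bounds

Both lower bounds use one construction. Its parameters are integers $m,\kappa\ge1$ and a set $F\subseteq\{0,\dots,m-1\}$ of *free* indices. For $0\le i<m$ and $0\le j\le m$, put
$$\alpha_i=2\cdot4^i\kappa,\qquad
\beta_i=\begin{cases}\alpha_i&i\in F,\\ \alpha_i/2&i\notin F,\end{cases}\qquad
A_j=\sum_{i<j}\alpha_i,\qquad B_j=\sum_{i<j}\beta_i.$$
All these numbers are multiples of $\kappa$. Let $S=\sum_{0\le i,j<m}\min(\beta_i,\alpha_j)$.

### 5.1. Words

A *word* is a sequence of $m$ letters "post" and $m$ letters "beam". Number the letters of each kind $0,\dots,m-1$ in order. The *rank* of a letter is the number of letters of the other kind before it. For a word $\omega$ define
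$$U(\omega)=\sum_{\text{posts}}A_{\text{rank}},\qquad V(\omega)=\sum_{\text{beams}}B_{\text{rank}}.$$

For $X\subseteq F$, let $\omega_X$ consist of the pairs {post $i$, beam $i$} for $i=0,\dots,m-1$, in this order. Within pair $i$ the beam comes first if $i\in F\setminus X$, and the post comes first otherwise.

**Lemma 7.** *Every word satisfies $U(\omega)+V(\omega)\ge S$, with equality exactly for the words $\omega_X$. The numbers $V(\omega_X)$ are distinct.*

**Proof.** The pair (post $i$, beam $j$) contributes $\beta_i$ to $V$ if the post comes first, and $\alpha_j$ to $U$ otherwise. This gives the inequality. We have $\beta_i<\alpha_j$ if $i<j$ or $i=j\notin F$, and $\beta_i>\alpha_j$ if $i>j$. The two are equal if $i=j\in F$. This identifies the cases of equality. Finally, $V(\omega_X)=V(\omega_\emptyset)+\sum_{i\in X}\alpha_i$, and these subset sums are distinct. ∎

### 5.2. Staircases

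Scale the bin to side $D=2m+2$, and put $\mu=1/(2(S+\kappa))$. There are three kinds of items. Below, $0\le j\le m$, and $\sigma$ and $e$ are integers in $[0,\kappa)$.

- A *post* of class $j$ with *surcharge* $\sigma$ has width $1+\mu(A_j+\sigma)$ and a height in $[D-j-\frac12,D-j]$. It is *plain* if $\sigma=0$ and its height is $D-j-\frac12$.
- A *beam* of class $j$ has width $D-j-\frac12$ and height $1+\mu B_j$.
- The *core* $(X,e)$, for $X\subseteq F$, has width $D-m-\mu(U(\omega_X)+e)$ and height $D-m-\mu V(\omega_X)$.

Both sides of a core are at least $D-m-\frac12$. Posts and cores are taller than $D/2$, and beams and cores are wider than $D/2$.

A *kit* for $(X,e)$ consists of that core and one item for each letter of $\omega_X$. The item is of the kind named by the letter, and its class is the rank of the letter. The kit is *valid* if

(a) its surcharges sum to at most $e$, and

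(b) for each post, its height plus the heights of the beams before it is at most $D$.

Plain posts always satisfy (b), because $\mu V(\omega_X)\le\frac12$.

A valid kit can be cut from one bin. Follow the word, removing each post by a vertical cut and each beam by a horizontal cut. The posts fit by (b). The beams fit because $\mu(U(\omega_X)+e)\le\frac12$. By (a), the core fits the remaining rectangle.

Call a bin *full* if it contains a core, $m$ posts and $m$ beams.

**Lemma 8.** *If $N$ cores, $mN$ posts and $mN$ beams are packed in $N+\Delta$ bins, then $\Delta\ge0$ and at least $N-2D\Delta$ bins are full.*

**Proof.** The horizontal middle line of a bin crosses all its posts and cores. The vertical middle line crosses all its beams and cores. So a bin contains at most one core. A bin with a core has at most $m$ posts and $m$ beams, and any bin has at most $D$ of each. The $\Delta$ bins without a core thus hold at most $2D\Delta$ posts and beams. Hence at most $2D\Delta$ of the other bins are not full. ∎

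**Lemma 9.** *In a guillotine packing, the items of a full bin form a valid kit for its core. If $F=\emptyset$, a full bin needs at least $2m$ stages.*

**Proof.** Let the core be $(X,e)$. Take any pattern for the bin, and follow the path from the root to the core. At a row on this path, the other children have total width less than $D/2$, so they contain only posts. No two posts can be stacked, so their widths add up. Likewise, at a stack the other children contain only beams, and their heights add up.

List the posts and beams in the order in which they leave the path, breaking ties arbitrarily. This gives a word $\omega$ for which (b) holds, as does the symmetric condition for beams. A post of class $j$ and rank $j'$ therefore satisfies $(D-j-\frac12)+j'\le D$, so $j\ge j'$. The same is true for beams.

Let $U'$ be the sum of $A_{\text{class}}$ over the posts, and let $V'$ be the sum of $B_{\text{class}}$ over the beams. Then $U'\ge U(\omega)$ and $V'\ge V(\omega)$. Since the core fits,
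$$U'+\sum_{\text{posts}}\sigma\le U(\omega_X)+e,\qquad V'\le V(\omega_X).\tag{8}$$
Both $U'$ and $U(\omega_X)$ are multiples of $\kappa$, and $e<\kappa$, so $U'\le U(\omega_X)$. Lemma 7 now gives
$$S\le U(\omega)+V(\omega)\le U'+V'\le U(\omega_X)+V(\omega_X)=S.$$
Thus $U(\omega)=U'=U(\omega_X)$ and $V(\omega)=V'=V(\omega_X)$. By Lemma 7, $\omega=\omega_X$. The sequences $A_j$ and $B_j$ are strictly increasing, so every item has class equal to its rank. Condition (a) follows from (8).

If $F=\emptyset$, the letters of $\omega$ alternate. Each node of the path contributes consecutive letters of one kind, so the path has at least $2m$ inner nodes. ∎

### 5.3. The Number of Stages

**Proof of the lower bound in Theorem 3.** Take $m=\lfloor k/2\rfloor+1$, $\kappa=1$ and $F=\emptyset$. The instance consists of $N$ kits for $(\emptyset,0)$ with plain posts, so $OPT=N$. Since $k<2m$, Lemma 9 shows that a $k$-stage packing has no full bin. By Lemma 8 it uses at least $N+N/(2D)$ bins, and $D\le k+4$. ∎

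### 5.4. Hardness of Approximation

An instance of three-dimensional matching is a set $T\subseteq\{0,\dots,q-1\}^3$. An *element* is a pair $(d,u)$ of a coordinate $d\in\{1,2,3\}$ and a value $u$. A triple $t$ contains this element if $t_d=u$. A *matching* is a set of triples with no shared element. We use the following result.

**Theorem 6 (Petrank [16]).** *There are constants $\Gamma$ and $\gamma>0$ for which the following problem is NP-hard. Given an instance in which every element lies in at most $\Gamma$ triples, distinguish the case that a matching of size $q$ exists from the case that every matching has size at most $(1-\gamma)q$.*

We may assume that every element lies in some triple. Then $N=|T|$ satisfies $q\le N\le\Gamma q$.

**Proof of Theorem 2.**

*Encoding the triples.* Let $\ell=\lceil\log_2q\rceil$, $m=3(\ell+2)$ and $\kappa=9q$. Divide $0,\dots,m-1$ into three consecutive blocks of length $\ell+2$. The first $\ell$ indices of each block are free, and the last two are not. Let $g_d$ be the last index of block $d$.

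In $\omega_X$, post $i$ has rank $i$ or $i+1$, and the latter requires $i\in F$. So post $g_d$ has rank $g_d$, and no other post has this rank.

For $t\in T$, let $X_t\subseteq F$ record the binary digits of $t_d$ in block $d$, with more significant digits at larger indices. Put $e_t=3(t_1+t_2+t_3)+2<\kappa$.

Let $H_d(t)$ be the sum of $B_{\text{rank}}$ over the beams that precede post $g_d$ in $\omega_{X_t}$. Up to a term independent of $t$, it equals $\sum_{i\in X_t,\,i<g_d}\alpha_i$. Each $\alpha_i$ exceeds the sum of its predecessors, so
$$t_d<t'_d\quad\Longrightarrow\quad H_d(t)<H_d(t').\tag{9}$$
Put $\Lambda_d(u)=\max\{H_d(t):t\in T,\ t_d=u\}$, which is at most $S$.

*The items.* For each element $(d,u)$, create as many *element posts* as there are triples containing it, and *mark* exactly one of them. These posts have class $g_d$, height $D-g_d-\mu\Lambda_d(u)$ and surcharge $3u+\phi$. The *flag* $\phi$ is given by the following table.

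| | $d=1,2$ | $d=3$ |
|---|---|---|
| marked | 0 | 2 |
| unmarked | 1 | 0 |

For each $t\in T$, add a kit for $(X_t,e_t)$ with plain posts, but omit its posts of classes $g_1,g_2,g_3$. The instance has $N$ cores, $mN$ posts and $mN$ beams. It can be built in polynomial time, since $m=O(\log q)$ and $S=q^{O(1)}$.

*Suppose a matching of size $q$ exists.* Complete the kit of each triple with posts of its own three elements. Use the marked posts for the triples of the matching, and the unmarked posts for the others. In both cases the flags sum to 2, so (a) holds. Condition (b) holds because $\Lambda_d(t_d)\ge H_d(t)$. All kits are valid, and $OPT=N$.

*Conversely, consider a guillotine packing in $N+\Delta$ bins.* Take a full bin, and let $t$ be the triple of its core. By Lemma 9, for each $d$ the bin contains exactly one post of class $g_d$. This post belongs to some element $(d,u_d)$. Condition (b) gives $\Lambda_d(u_d)\ge H_d(t)$, so $u_d\ge t_d$ by (9). Condition (a) reads
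$$3\sum_{d=1}^3(u_d-t_d)+\phi_1+\phi_2+\phi_3\le2.$$
Hence $u_d=t_d$ for all $d$. Moreover, if the third element post is marked, then so are the other two.

There are $N$ posts of class $g_3$, and each full bin contains one. By Lemma 8, at most $2D\Delta$ of them lie outside full bins. So at least $q-2D\Delta$ full bins contain a marked post of class $g_3$. Each such bin holds the marked posts of all three elements of its triple. Every element has only one marked post, so these triples form a matching.

If every matching has size at most $(1-\gamma)q$, it follows that
$$\Delta\ge\frac{\gamma q}{2D}\ge\frac{\gamma N}{2\Gamma D}\ge\frac{c_0N}{\log N}$$
for an absolute constant $c_0>0$. This proves that the gap is NP-hard.

An algorithm with additive error $o(OPT/\log OPT)$ would distinguish the two cases for all large $N$. So would an AFPTAS with additive term $2^{o(1/\varepsilon)}$, run with $1/\varepsilon=\lceil3\log N/c_0\rceil$, because its additive term is then $N^{o(1)}$. ∎

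## 6. Conclusions

Unless P = NP, the best additive error achievable in polynomial time for guillotine 2BP has order between $OPT/\log OPT$ and $OPT\log\log OPT/\log OPT$. We leave the remaining factor open. By Theorem 3, it cannot be removed by reducing the number of stages. It arises because our pricing and rounding steps each pay a factor polynomial in $1/\varepsilon$ per stage.

The upper bounds also hold when items may be rotated by 90 degrees. Let a leaf carry either orientation of its item, count both orientations in $a_{iP}$, and put both in $\mathcal L_0$. Sections 3 and 4 then apply unchanged. Our lower bounds are proved only without rotations.
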